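# Integer corrections of an infeasible linear system: the limits of the Total Least Squares with two constraints and one unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an infeasible system $Ax\le b$ or $Ax=b$ with integer coefficients written in binary, we look for an *integer* correction $[H,p]$ of least Frobenius norm that gives the system a real solution. Amaral and Barahona related real corrections to the Total Least Squares and proposed the integer case for further work. We prove that its decision version is NP-complete for every fixed size with more constraints than unknowns. This includes two inequalities, or two equations, in one unknown, on instances whose real optimum is given by one $2\times2$ Singular Value Decomposition. For two equations in one unknown we also determine the best approximation exponent. If $N$ is the largest absolute value of a coefficient, the least norm can be approximated in polynomial time within a factor $O(N^{1/3})$, but not within $N^{1/3-\epsilon}$ for any $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both bounds also hold for the nearest singular integer $2\times2$ matrix.

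## 1 Introduction

The coefficients of a linear model often count indivisible objects. If the model is inconsistent, a correction is meaningful only if the new coefficients are again integers.

For real corrections, Amaral and Barahona [AmBa05a] showed that the local minimizers of the Frobenius norm are solutions of the Total Least Squares (TLS) for the active constraints, and that at least $n+1$ constraints are active when there are $n$ unknowns. The difficulty thus lies in choosing the active set. They concluded by naming integrality constraints on the coefficients as a problem to which their work could lead.

We show how far the connection with the TLS goes in that direction. Rounding a real correction loses little for inequalities, and up to order $\sqrt N$ for equations (Theorem 4.1). Beyond rounding we prove three results.

a) For every fixed number $m$ of constraints and $n$ of unknowns, with $m>n\ge1$, and for any mixture of equations and inequalities, deciding whether there is an integer correction within a given budget is NP-complete (Theorem 5.3). For $m=2$ and $n=1$ the active set of the real problem is known, so the difficulty is purely arithmetic.

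b) For two equations in one unknown, no polynomial algorithm approximates the least norm within $N^{1/3-\epsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For equations of any fixed size $m>n$, the same holds with $N^{1/5-\epsilon}$ (Theorem 5.5).

c) For two equations in one unknown, a deterministic polynomial algorithm achieves the factor $O(N^{1/3})$ (Theorem 5.7). The exponent $1/3$ in (b) is therefore exact.

Section 2 reviews earlier work, section 3 states the problem and section 4 examines rounding. The three results are proved in section 5, and section 6 lists some questions that remain.

## 2 Work on corrections and on integer approximation

The correction of inequalities in the Frobenius norm goes back to Vatolin [Vato86]. Amaral and Barahona developed the relation with the TLS in [AmBa05a] and [AmBa05b]. Moosaei and Hladík [MoHl21] later gave a parametric formulation and bounds on the optimal value. These methods concern real corrections.

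Low rank approximation by integer matrices was studied by Lin [Lin11] and by Dong, Lin and Park [DoLP15]. The preprint [Arit26] uses integer points on lines near a hyperbola to bound the error in a related problem with prescribed determinant. Known hardness results for rank one approximation, such as that of Gillis and Shitov [GiSh19] for the maximum norm, use matrices of growing size. We know of no earlier hardness result for integer corrections of fixed size, nor of an approximation guarantee better than rounding.

Linear integer programming is polynomial in fixed dimension [Lens83]. On the other hand, Manders and Adleman [MaAd78] proved that deciding whether a quadratic congruence has a small root is NP-complete. Theirs is the closest earlier result, and Theorem 5.1 is a version of their construction with a gap. Randomized reductions that use primes in prescribed residue classes go back to the same authors [AdMa77].

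In a correction problem every coefficient may change, so a Diophantine equation cannot simply be imposed. Our constructions choose the data so that every cheap correction is forced to solve one. The lower bound (b) also uses Kai's version [Kai22] of Mitsui's prime number theorem. The algorithm (c) uses Coppersmith's method [Copp97], which Howgrave-Graham [Howg01] applied to the related problem of approximate common divisors.

## 3 Problem formulation

Let $C=[A,-b]\in\mathbb Z^{m\times(n+1)}$ and $N=\max|c_{ij}|$, and let $\bowtie$ be a sequence of $m$ relations, each $\le$ or $=$. We call a matrix $X$ of the same size *feasible* if
$$X\begin{bmatrix}x\\1\end{bmatrix}\bowtie\mathbf 0\quad\text{for some }x\in\mathbb R^n .$$
For $X=C+[H,p]$ this says that $(A+H)x\bowtie b-p$ has a solution. Writing $\|\cdot\|$ for the Frobenius norm, we define
$$\rho_{\mathbb R}(C)=\inf\{\|X-C\|:X\text{ real and feasible}\},$$
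$$\rho_{\mathbb Z}(C)=\min\{\|X-C\|:X\text{ integer and feasible}\}.$$

An algorithm has *ratio* $\gamma$ if it returns a feasible integer $X$ with $\|X-C\|\le\gamma\,\rho_{\mathbb Z}(C)$. For the squared norm used in [AmBa05a], all approximation exponents must be doubled. Data are written in binary, so for fixed size polynomial time means polynomial in $\log N$.

For $2\times2$ matrices, let $\operatorname{cof}X=\begin{bmatrix}x_{22}&-x_{21}\\-x_{12}&x_{11}\end{bmatrix}$ and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. We will often use
$$\det(X+E)=\det X+\langle\operatorname{cof}X,E\rangle+\det E,\qquad|\det E|\le\tfrac12\|E\|^2. \tag{1}$$
For equations, a $2\times2$ matrix is feasible exactly when it is zero, or is singular with a nonzero first column.

## 4 Rounding a real correction

**Theorem 4.1.** *For inequalities, $\rho_{\mathbb Z}\le\rho_{\mathbb R}+\sqrt{m(n+1)}$. For equations, $\rho_{\mathbb Z}\le\rho_{\mathbb R}+O(\sqrt N)$, with a constant depending on $m$ and $n$. There are systems of two equations in one unknown, with arbitrarily large $N$, for which $\rho_{\mathbb R}\le1/2$ and $\rho_{\mathbb Z}\ge\sqrt N/3$.*

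Proof - Let $Z$ be a real feasible matrix for inequalities, with solution $x$. Round a column of $Z$ down if the corresponding component of $[x^T,1]$ is nonnegative, and up otherwise. Then $x$ remains a solution, which gives the first bound.

For equations take a feasible $Z$ with $\|Z-C\|\le\rho_{\mathbb R}+1$. Since the zero matrix is feasible, $\|Z\|=O(N)$. The rank of $Z$ is at most $n$, so its Singular Value Decomposition gives $Z=PQ$, where $Q$ has $n$ rows and both factors have entries $O(\sqrt N)$.

Round both factors. Then add $0$ or $1$ to each diagonal entry of $Q$ so that its first $n$ columns become independent. This is possible because their determinant is a nonzero polynomial in the increments, affine in each. The new product is integer, feasible, and within $O(\sqrt N)$ of $Z$.

Finally, let $C=\begin{bmatrix}2s^2&s\\s&0\end{bmatrix}$ with $s$ a positive integer. Replacing the last entry by $1/2$ makes $C$ feasible. If $E$ is integer and $C+E$ is singular, then (1) gives
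$$s^2\le|2e_{22}-1|\,s^2\le\sqrt2\,s\|E\|+\tfrac12\|E\|^2 .$$
Hence $\|E\|\ge s/2\ge\sqrt N/3$. $\diamondsuit$

Thus a nearly optimal real correction of inequalities yields a nearly optimal integer one. For equations, the TLS value may underestimate the integer optimum by a factor of order $\sqrt N$.

## 5 The integer problem in fixed dimension

### 5.1 Exact corrections

We start from the NP-complete problem PARTITION: given positive integers $w_1,\dots,w_k$, decide whether $\sum\pm w_j=0$ for some choice of signs. The first preliminary result follows [MaAd78].

**Theorem 5.1.** *Fix an integer $G\ge4$. From an instance of PARTITION one can compute in polynomial time an odd integer $d>G$, an integer $u$ and an integer $T$ with $1\le T\le d/8$, such that the congruence*
$$t^2\equiv u^2\pmod d \tag{2}$$
*has a root with $|t|\le T$ if the answer is yes, and no root with $|t|\le GT$ if the answer is no.*

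Proof - Let $W=\sum w_j$ and $Z=2Wk(G+2)$. Let $q_j$ be the least power of the $j$-th odd prime that is at least $Z$. Of two consecutive integers one is coprime to $q_j$, so we can choose $r_j$ coprime to $q_j$ with $|r_j/q_j-w_j/(2W)|\le1/Z$. Put
$$d=\prod_jq_j,\qquad u=\sum_jr_j\,d/q_j,\qquad T=\lfloor kd/Z\rfloor .$$
The stated bounds on $d$ and $T$ follow.

Since $u$ is invertible modulo each odd prime power $q_j$, the roots of (2) are the integers $t\equiv\sum\pm r_jd/q_j\pmod d$. For each choice of signs, $\sum\pm r_j/q_j$ is within $k/Z$ of $\sum\pm w_j/(2W)$.

If the latter sum vanishes, we obtain a root with $|t|\le T$. Otherwise it lies in $[-1/2,1/2]$ and is at distance at least $1/(2W)=(G+2)k/Z$ from every integer. The corresponding roots then have $|t|\ge(G+1)kd/Z>GT$. $\diamondsuit$

In the next construction, integrality confines all cheap feasible matrices to a plane. In that plane the boundary of the feasible set is a parabola. We place $C$ so that the cost is nearly constant along the parabola and grows quickly away from it.

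**Theorem 5.2.** *From an instance of PARTITION one can compute in polynomial time a matrix $C\in\mathbb Z^{2\times2}$ and an integer $K$ with the following properties.*

*i) If the answer is yes, some integer $X$ with $\|X-C\|^2\le K$ has $\det X=0$ and $x_{11}\ne0$.*

*ii) If the answer is no, every integer $X$ with $\|X-C\|^2\le K$ has $x_{11}>0>x_{21}$ and $\det X\ge1$.*

Proof - Take $d,u,T$ from Theorem 5.1. All estimates below have absolute constants, and $o(1)$ refers to $d\to\infty$. We fix $G$ large enough for the resulting comparisons to hold whenever $d>G$.

Let $\beta=2d$. Choose an even $s\equiv u\pmod d$ with $d^7\le s<d^7+2d$, and write $s^2=ad+r$ with $a$ even and $0\le r<2d$. Thus $a=(1+o(1))d^{13}$. Define
$$Y(y,t)=\begin{bmatrix}a-y&\beta(s+t)\\s-t&\beta d\end{bmatrix},\qquad U=\begin{bmatrix}1&0\\-1&-1\end{bmatrix}.$$
Then $U^2=I$, $\det U=-1$ and
$$\det Y(y,t)=\beta\delta,\qquad\text{where }\delta=t^2-r-dy .$$
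The matrix $X_0=UY(0,0)$ has even entries. With $D=d(2\beta^2-\beta)/2$, put
$$C=X_0+\tfrac12\operatorname{cof}X_0-\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad K=\|C-X_0\|^2+\det X_0+(2\beta^2-\beta)r+5T^2 .$$
These data are integer, and
$$\frac Ca=\begin{bmatrix}1&1/2\\-1&1/2\end{bmatrix}+o(1),\qquad\frac K{a^2}=\frac12+o(1). \tag{3}$$

For $X=X_0+E$, expanding the square and using (1) gives
$$\|X-C\|^2-K=\|E\|^2+\det E+2De_{11}-\det X-(2\beta^2-\beta)r-5T^2. \tag{4}$$
When $X=UY(y,t)$ we have
$$E=\begin{bmatrix}-y&\beta t\\y+t&-\beta t\end{bmatrix},\qquad\det E=-\beta t^2,\qquad\det X=-\beta\delta,$$
and (4) becomes
$$\|X-C\|^2-K=2\beta^2\delta+y^2+(y+t)^2-5T^2. \tag{5}$$

For (i), let $t$ be a root of (2) with $|t|\le T$. Then $y=(t^2-r)/d$ is an integer with $-2<y\le T$, so $|y|\le T$. For this pair $\delta=0$ and (5) is nonpositive. The matrix $X=UY(y,t)$ is singular, and $x_{11}=a-y\ne0$.

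For (ii), let $X=X_0+E$ be integer with $\|X-C\|^2\le K$. The signs of $x_{11}$ and $x_{21}$ follow from (3). Suppose that $\det X\le0$. By (1) and (4),
$$\tfrac12\|E\|^2-2D\|E\|+|\det X|\le O(d^3).$$
Since $D=O(d^3)$, we get $\|E\|=O(d^3)$ and $\det X=O(d^6)$. Let $F=UE$. Applying (1) to $UX=Y(0,0)+F$ gives
$$af_{22}-s(f_{12}+\beta f_{21})=O(d^6).$$
The second term on the left is $O(d^{11})$, while $a$ has order $d^{13}$. Hence the integer $f_{22}$ is zero. As $s\ge d^7$, the integer $f_{12}+\beta f_{21}$ is zero as well.

Therefore $X=UY(y,t)$ with $y=-f_{11}$ and $t=-f_{21}$, and $\det X\le0$ means $\delta\ge0$. Since $2\beta^2>5T^2$, relation (5) forces $\delta=0$, so $t$ is a root of (2). It also gives
$$t^2\le2y^2+2(y+t)^2\le10T^2,$$
which contradicts Theorem 5.1. $\diamondsuit$

**Theorem 5.3.** *For every fixed $m>n\ge1$ and every $\bowtie$, deciding whether $\rho_{\mathbb Z}(C)^2\le K$ is NP-complete.*

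Proof - A corrected matrix is a certificate that can be checked by linear programming, so the problem is in NP.

Take $C$ and $K$ from Theorem 5.2. With unknowns $x,z_1,\dots,z_{n-1}$ and a large integer $M$, form $n+1$ constraints with left-hand sides
$$c_{11}x-M\sum_jz_j+c_{12},\qquad c_{21}x+c_{22},\qquad M^2z_1,\ \dots,\ M^2z_{n-1}$$
and right-hand sides zero. Complete the system with zero rows. If the answer to PARTITION is yes, the correction in (i) and $z=\mathbf 0$ satisfy all constraints with equality.

Suppose that the answer is no, but that some integer correction of squared norm at most $K$ is feasible. It is then feasible with all relations read as $\le$. Let $X$ be the corrected block that replaces $C$, so that (ii) applies to it.

Scale a solution $(x,z,1)$ to a vector $(v_1,\bar z,v_2)$ of maximum norm $1$, with $v_2>0$. Let $\kappa$ be an integer exceeding $\|C\|+(n+1)\sqrt K$. The rows with $M^2$ give $\bar z_j\le\kappa/M^2$, and the first row gives $\sum\bar z_j\ge-3\kappa/M$. Hence
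$$|\bar z_j|\le(n+3)\kappa/M,\qquad M\sum_j\bar z_j\le n\kappa/M .$$
So both components of $X[v_1,v_2]^T$ are at most $\omega=(2n+3)\kappa^2/M$.

Combining these two components with the positive weights $-x_{21}$ and $x_{11}$ gives $v_2\le v_2\det X\le2\kappa\omega$. Since $x_{11}\ge1$ and $x_{21}\le-1$, the same two components then give $|v_1|\le3\kappa^2\omega$. For $M>3(2n+3)\kappa^4$ all components of $(v_1,\bar z,v_2)$ have absolute value less than $1$, a contradiction. $\diamondsuit$

The condition $m>n$ is necessary. If $m\le n$, adding $0$ or $1$ to the diagonal entries of $A$ gives it full row rank, as in Theorem 4.1. Then $\rho_{\mathbb Z}^2\le m$, and for fixed size a bounded search solves the problem.

The instances of Theorem 5.2 are as favorable as possible for the theory in [AmBa05a]. By (3), their singular values are close to $a\sqrt2$ and $a/\sqrt2$. The right and left singular vectors for the smaller one are close to $[0,1]^T$ and $[1,1]^T/\sqrt2$. So the TLS solution is unique, and both constraints are active with positive multipliers. It is also the real optimum for the inequalities, because every matrix closer to $C$ has $x_{11}>0>x_{21}$ and a positive determinant.

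### 5.2 A lower bound for approximate corrections

We now consider equations. To obtain a large gap we replace the parabola by a hyperbola, defined over $\mathcal O=\mathbb Z[\sqrt2]$.

For $\xi=p+q\sqrt2$ write
$$\xi'=p-q\sqrt2,\qquad\operatorname{Nm}\xi=\xi\xi',\qquad\operatorname{ht}\xi=\max(|\xi|,|\xi'|).$$
The ring $\mathcal O$ has unique factorization. Its units of norm $1$ are the numbers $\pm\eta^j$, where $\eta=3+2\sqrt2$ and $\eta'=\eta^{-1}$. For a positive integer $\ell$ put
$$f=2^\ell,\qquad\mu=2\sqrt2f,\qquad L=2^{\ell^3}.$$
The multiples of $\mu$ are the numbers $p+q\sqrt2$ with $4f\mid p$ and $2f\mid q$. In particular, conjugation preserves congruences modulo $\mu$. We will need that
$$\eta^j\equiv\pm1\pmod\mu\quad\Longrightarrow\quad f\mid j. \tag{6}$$
Indeed, write $\eta^j=p_j+q_j\sqrt2$. Then $p_j$ is odd and $q_{2j}=2p_jq_j$. Also $q_j\equiv2\pmod4$ for odd $j$, because $\eta^2\equiv1\pmod4$. So for $j\ne0$ the same power of $2$ divides $q_j$ and $2j$, and (6) follows.

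**Theorem 5.4.** *Let $\ell$ be sufficiently large. Given at most $\ell$ invertible residue classes modulo $\mu$, one can find in expected time polynomial in $\ell$ an element $\pi$ in each class, with $L<\pi,\pi'<6L$, so that the norms of these elements are distinct rational primes.*

Proof - Embed $\mathcal O$ in $\mathbb R^2$ by $\xi\mapsto(\xi,\xi')$. For this ring, Theorem 3.1.1 of [Kai22] gives constants $c_1,c_2>0$ with the following property. Let $\Omega\subset(-Z,Z)^2$ be open and convex, and let $|\operatorname{Nm}\mu|<\exp(c_1\sqrt{\log Z})$. Then, summing over the prime elements of $\Omega$ in an invertible class modulo $\mu$,
$$\sum_\pi\log|\operatorname{Nm}\pi|=\frac{c_2}{|(\mathcal O/\mu)^\times|}\int_\Omega\left(1-\psi(v)\,|v_1v_2|^{\theta-1}\right)dv+O\!\left(Z^2e^{-c_1\sqrt{\log Z}}\right).$$
Here $|\psi|=1$. The term containing $\psi$ is present only if the $L$-function of a real Hecke character modulo $\mu$ has an exceptional real zero $\theta<1$.

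Our moduli generate powers of the single prime ideal $(\sqrt2)$. In the completion at this prime, all units sufficiently close to $1$ are squares. So the real characters in question have bounded conductor, and they are induced by finitely many primitive characters. Consequently $\theta$ is bounded away from $1$, uniformly in $\ell$.

Take $Z=6L$, and let $\Omega$ correspond to the box $3L<p<4L$, $0<q<L$. Both coordinates of each point of $\Omega$ lie between $L$ and $6L$. Since $|\operatorname{Nm}\mu|=8f^2$ and $\sqrt{\log Z}$ has order $\ell^{3/2}$, the formula applies for large $\ell$. It shows that each invertible class has at least a constant times $L^2/(f^2\ell^3)$ prime elements in $\Omega$.

An element has only $O(1)$ associates in $\Omega$. Hence $\Omega$ contains $O(L)$ associates of rational primes, and $O(1)$ elements of any given prime norm. All prime elements that are not associates of rational primes have prime norm.

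Each class has $O(L^2/f^2)$ elements in $\Omega$. A random one therefore has a prime norm, different from those already chosen, with probability at least a constant times $\ell^{-3}$. Primality can be tested in polynomial time [AgKS04]. $\diamondsuit$

**Theorem 5.5.** *Fix $\epsilon>0$ and $m>n\ge1$, and consider systems of equations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm, even a randomized one, has ratio $N^{1/3-\epsilon}$ if $n=1$, or ratio $N^{1/5-\epsilon}$ if $n\ge2$. The first bound also holds for the nearest singular integer $2\times2$ matrix.*

Proof - We reduce from SUBSET SUM, which asks whether some subset of the positive integers $w_1,\dots,w_k$ has a given sum $\tau>0$. For any fixed $0<\epsilon<1/3$ we construct, in expected polynomial time, a matrix $C\in\mathbb Z^{2\times2}$ such that:

- if the answer is yes, then $\rho_{\mathbb Z}(C)\le N^\epsilon$;
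- if the answer is no, then every singular integer matrix is at distance more than $N^{1/3-\epsilon}$ from $C$.

As $\epsilon$ is arbitrary, this proves the statements for $2\times2$ matrices.

*Coordinates.* For an integer matrix $X$ put $\xi_1=x_{11}+x_{21}\sqrt2$, $\xi_2=x_{12}+x_{22}\sqrt2$ and
$$\alpha=\xi_2+\sqrt2f\xi_1,\qquad\beta=\xi_2-\sqrt2f\xi_1 .$$
Since $\alpha-\beta=\mu\xi_1$, this is an additive bijection between the integer matrices and the pairs $(\alpha,\beta)\in\mathcal O^2$ with $\alpha\equiv\beta\pmod\mu$. Direct calculation gives
$$\operatorname{Nm}\alpha-\operatorname{Nm}\beta=-8f\det X, \tag{7}$$
$$\|X\|=O(\operatorname{ht}\alpha+\operatorname{ht}\beta),\qquad\operatorname{ht}\alpha+\operatorname{ht}\beta=O(f\|X\|). \tag{8}$$

*The instance.* Let $W=\tau+\sum w_i$. Take $\ell$ to be the largest of $k+1$, $\lceil2\log_2W\rceil$ and a sufficiently large constant depending on $\epsilon$. Below, $o(1)$ refers to $\ell\to\infty$. Put $J=2\ell^5$, so that $f>4JW$, and let
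$$e_0=-J/2-J\tau,\qquad e_i=Jw_i\quad(1\le i\le k).$$
By Theorem 5.4, find elements $\pi_i\equiv\eta^{e_i}\pmod\mu$ with distinct prime norms. The required classes are computed by repeated squaring. Define
$$\Pi=\pi_0\pi_1\cdots\pi_k,\qquad\alpha_0=\eta^J\Pi,$$
and choose $\beta_0\equiv\alpha_0\pmod\mu$ with $\operatorname{ht}\beta_0=O(f)$. Let $C$ correspond to $(\alpha_0,\beta_0)$.

Both $f$ and $(6L)^{k+1}$ are $\eta^{o(J)}$. By (8), $N=\eta^{(1+o(1))J}$, and so
$$f=N^{o(1)},\qquad\alpha_0=N^{1+o(1)},\qquad\alpha_0'=N^{-1+o(1)}. \tag{9}$$

For $S\subseteq\{0,\dots,k\}$, let $\Pi_S$ be obtained from $\Pi$ by conjugating the factors with index in $S$. Then $\operatorname{Nm}\Pi_S=\operatorname{Nm}\alpha_0$, and both $\Pi_S$ and $\Pi_S'$ lie between $1$ and $N^{o(1)}$. Since $\pi_i'\equiv\eta^{-e_i}$, we have
$$\alpha_0\equiv\eta^{j(S)}\,\Pi_S\pmod\mu,\qquad j(S)=J+2\sum_{i\in S}e_i . \tag{10}$$
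Writing $w(S)=\sum_{i\in S,\,i\ge1}w_i$,
$$j(S)=\begin{cases}J\,(1+2w(S))&\text{if }0\notin S,\\2J\,(w(S)-\tau)&\text{if }0\in S.\end{cases} \tag{11}$$

*The answer is yes.* Then $j(S)=0$ for some $S$. By (10), the pair $(\alpha_0,\Pi_S)$ corresponds to an integer matrix $X$, which is singular by (7). Its first column is nonzero because $\alpha_0\ne\Pi_S$, so $X$ is feasible. By (8),
$$\|X-C\|=O(\operatorname{ht}(\Pi_S-\beta_0))\le N^{o(1)}.$$

*The answer is no.* Suppose that $X$ is a singular integer matrix with $\|X-C\|\le N^{1/3-\epsilon}$. Let it correspond to $(\alpha,\beta)$, and put $\delta=\alpha-\alpha_0$. By (8) and (9),
$$\operatorname{ht}\delta,\ \operatorname{ht}\beta\le N^{1/3-\epsilon+o(1)},\qquad\alpha=N^{1+o(1)}.$$
By (7), $|\alpha'|=|\beta\beta'|/\alpha\le N^{-1/3-2\epsilon+o(1)}$. By (9), the same bound holds for $|\delta'|=|\alpha'-\alpha_0'|$. Hence
$$|\operatorname{Nm}\delta|\le N^{-3\epsilon+o(1)}<1 .$$
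The norm is an integer, so $\delta=0$.

It follows that $\operatorname{Nm}\beta=\operatorname{Nm}\Pi$, a product of distinct primes. By unique factorization, $\beta=\pm\eta^j\Pi_S$ for some $S$ and $j$. Moreover $\eta^{|j|}\le\operatorname{ht}\beta<\eta^J$, so $|j|<J$.

Since $\beta\equiv\alpha_0\pmod\mu$, relations (10) and (6) show that $f$ divides $j-j(S)$. But $|j-j(S)|\le4JW<f$. Hence $j(S)=j$, and $|j(S)|<J$. By (11) this requires $0\in S$ and $w(S)=\tau$, a contradiction.

*Other sizes.* For $n=1$ add zero rows. For $n\ge2$ add the equations $Mz_j=0$ in $n-1$ new unknowns, with $M=\lceil N^{5/3}\rceil$, and then zero rows. The case of a positive answer is unchanged.

Suppose that an integer correction of norm $R\le N^{1/3-\epsilon}$ is feasible, and let $X$ be the block that replaces $C$. The first $n+1$ corrected rows form a singular matrix. The Schur complement of the block that replaces $MI$ is therefore singular, and it equals $X+O(R^2/M)$. By (1), $\det X=O(NR^2/M)=o(1)$, so $\det X=0$. This is impossible when the answer is no.

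The gap is thus preserved, while the largest coefficient becomes $M$. This gives the exponent $1/5$. $\diamondsuit$

### 5.3 An algorithm that meets the lower bound

We use the following theorem of Coppersmith [Copp97]: given a monic quadratic polynomial, a modulus $\kappa$ and an interval of length at most $\sqrt\kappa$, all the roots modulo $\kappa$ in that interval can be listed in polynomial time. The factorization of $\kappa$ is not needed. One more preliminary result brings our congruences to monic form.

**Theorem 5.6.** *Let $g(t)=(\alpha_0+\alpha_1t)(\beta_0+\beta_1t)$, where the four coefficients are integers and $\gcd(\alpha_1,\beta_1)=1$, and let $k$ be a nonzero integer. One can compute in polynomial time integers $\kappa,r_1,r_2$, with $1\le\kappa\le|k|$, such that for every integer $t$*
$$t\equiv r_1\!\!\pmod\kappa\quad\Longrightarrow\quad k\mid g(t)\quad\Longrightarrow\quad\kappa\mid(t-r_1)(t-r_2).$$

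Proof - If $g$ is identically zero, take $\kappa=1$. Otherwise write $g=c\,g_1g_2$, where $g_i(t)=\lambda_it+\nu_i$, $\gcd(\lambda_i,\nu_i)=1$ and $\gcd(\lambda_1,\lambda_2)=1$. With $\kappa=|k|/\gcd(k,c)$, the condition $k\mid g(t)$ is equivalent to $\kappa\mid g_1(t)g_2(t)$.

By repeated greatest common divisors, split $\kappa$ into pairwise coprime factors $\kappa_0\kappa_1\kappa_2$. For $i=1,2$ the factor $\kappa_i$ collects the prime powers whose primes divide $\lambda_i$.

Modulo $\kappa_1$, both $\lambda_2$ and all values of $g_1$ are invertible. The congruence therefore has a single root, which we take for both $r_1$ and $r_2$. The modulus $\kappa_2$ is treated symmetrically. Modulo $\kappa_0$ both $\lambda_i$ are invertible, and we take for $r_i$ the root of $g_i$. The Chinese Remainder Theorem completes the construction. $\diamondsuit$

**Theorem 5.7.** *For two equations in one unknown there is a deterministic polynomial algorithm with ratio $O(N^{1/3})$. The same holds for the nearest singular integer $2\times2$ matrix.*

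Proof - We may assume that $C$ is infeasible, and that $N$ exceeds an absolute constant, since otherwise a bounded search suffices. Then $1\le\rho_{\mathbb Z}\le2N$.

We run the procedure below for each $R=1,2,4,\dots$ up to $4N$, under a common polynomial time bound, and keep the best feasible matrix found. It suffices to analyze the run with $\rho_{\mathbb Z}\le R<2\rho_{\mathbb Z}$. Let $X^*$ be an optimal matrix and $P=\lceil RN^{1/3}\rceil$. We must find a feasible integer matrix at distance $O(P)$ from $C$.

*Step 1. A singular matrix is enough.* Suppose that we have a singular integer matrix at distance $O(P)$. If its first column is nonzero, it is feasible. Otherwise, writing $C=[c,\tilde c]$, we know that $\|c\|=O(P)$.

If $X^*=0$, the zero matrix is a solution. If not, the first column $w$ of $X^*$ satisfies
$$1\le\|w\|_\infty\le\|c\|_\infty+R,\qquad|\det[w,\tilde c]|\le2R\|w\|_\infty .$$
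These conditions define a union of four polygons, so some integer $w$ that satisfies them can be found in polynomial time [Lens83]. The vector $\tilde c$ is within $2R$ of the line spanned by $w$. If $\lambda w$ is the integer multiple of $w$ nearest to $\tilde c$, then $[w,\lambda w]$ is feasible and at distance $O(P)$ from $C$.

From now on we only seek a singular integer matrix, and we only use that $X^*$ is singular, integer and within $R$ of $C$. The remaining steps therefore also prove the second statement. Permuting rows and columns, we assume that $|c_{11}|=N$.

*Step 2. Continued fractions.* By (1), $\det C=O(NR)$. So the second row of $C$ is within $O(R)$ of $c_{21}/c_{11}$ times the first.

The continued fraction of $c_{12}/c_{11}$ gives coprime integers $h_1,p_1$ with $1\le h_1\le P$ such that $b_0=h_1c_{12}-p_1c_{11}$ satisfies $|b_0|\le N/P$. In particular $|p_1|\le2h_1$. Both rows of $C$ are within $|b_0|/h_1+O(R)$ of the line spanned by $(h_1,p_1)$. Replacing each row by the nearest integer multiple of this vector gives a singular matrix at distance $O(P+|b_0|/h_1)$.

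In the same way, the columns give coprime $h_2,p_2$ and the number $a_0=h_2c_{21}-p_2c_{11}$. We are done unless
$$Ph_1<|b_0|\le N/P,\qquad Ph_2<|a_0|\le N/P. \tag{12}$$
In this case $P^2<N$, so $R^2<N^{1/3}$ and $R^3\le P$.

*Step 3. Reduction to one parameter.* Define three linear functions of $X$ by
$$a=h_2x_{21}-p_2x_{11},\qquad b=h_1x_{12}-p_1x_{11},\qquad k=[-p_2,\ h_2]\,X\begin{bmatrix}-p_1\\h_1\end{bmatrix}.$$
They satisfy $x_{11}k-ab=h_1h_2\det X$. At $X=X^*$ write $a=a_0(1+\xi)$, $b=b_0(1+\zeta)$ and $x_{11}=c_{11}(1+\theta)$. Then
$$\xi=O(Rh_2/|a_0|),\qquad\zeta=O(Rh_1/|b_0|),\qquad\theta=O(R/N). \tag{13}$$
By (12), all three are $O(N^{-1/3})$, and $k_0=a_0b_0/c_{11}$ satisfies $0<|k_0|\le N^{1/3}$. Since $X^*$ is singular,
$$k(1+\theta)=k_0(1+\xi)(1+\zeta).$$
Hence $k=k_0(1+O(N^{-1/3}))$ is a nonzero integer within $O(1)$ of $k_0$. We try all such integers, and so may assume that $k$ is known. The same equation gives
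$$\xi+\zeta=\frac k{k_0}-1+O\!\left(\frac{R^2h_1h_2}{|a_0b_0|}+\frac RN\right).$$
Together with the bound on $\xi$ in (13), this confines $(a,b)$ to a known parallelogram. By (12), its area is
$$O\!\left(|a_0b_0|\,\frac{Rh_2}{|a_0|}\left(\frac{R^2h_1h_2}{|a_0b_0|}+\frac RN\right)\right)=O\!\left(\frac{h_1h_2R^3+h_2R^2}{P}\right)=O(h_1h_2).$$

Choose integer matrices $U,V$ of determinant $1$ such that $[-p_2,h_2]$ is the second row of $U$ and $[-p_1,h_1]^T$ is the second column of $V$. For $Y=UX^*V$ we have
$$y_{22}=k,\qquad a=h_1y_{21}-v_{21}k,\qquad b=h_2y_{12}-u_{12}k .$$
So the integer point $(y_{21},y_{12})$ lies in a known parallelogram of area $O(1)$.

Let the columns of $B$ be the sides of this parallelogram. The lattice $B^T\mathbb Z^2$ has determinant $O(1)$, so Gauss reduction finds a primitive integer vector $q$ with $\|B^Tq\|=O(1)$. The linear function defined by $q$ takes only $O(1)$ integer values on the parallelogram. Trying all of them, we may assume that
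$$y_{21}=\alpha_0+\alpha_1t^*,\qquad y_{12}=\beta_0+\beta_1t^*$$
for known integers with $\gcd(\alpha_1,\beta_1)=1$ and an unknown integer $t^*$.

*Step 4. Search along the curve.* Let $g,\kappa,r_1,r_2$ be as in Theorem 5.6, and put
$$X(t)=U^{-1}\begin{bmatrix}g(t)/k&\beta_0+\beta_1t\\\alpha_0+\alpha_1t&k\end{bmatrix}V^{-1}.$$
This is a nonconstant matrix polynomial of degree at most two. It is singular for all $t$, it is integer whenever $t$ is an integer with $k\mid g(t)$, and $X(t^*)=X^*$.

The real $t$ with $\|X(t)-C\|^2\le R^2$ form at most two compact intervals, since the left-hand side has degree at most four. We try both. For the one that contains $t^*$, let $t_1\le t_2$ be its least and greatest integers, which are found by root isolation.

If $t_2-t_1<\sqrt\kappa$, Coppersmith's theorem lists the roots of $(t-r_1)(t-r_2)$ modulo $\kappa$ in $[t_1,t_2]$. The list contains $t^*$, so we find $X^*$ itself.

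Otherwise take $t\equiv r_1\pmod\kappa$ with $t_1\le t<t_1+\kappa$. Then $X(t)$ is a singular integer matrix. Lagrange interpolation at $t_1$, $(t_1+t_2)/2$ and $t_2$ gives
$$\|X(t)-C\|=O\!\left(R\left(1+\frac{\kappa}{t_2-t_1}\right)^2\right)=O(R\kappa).$$
Since $\kappa\le|k|=O(N^{1/3})$, this distance is $O(P)$. $\diamondsuit$

## 6 Conclusion and further work

With real coefficients, knowing the active constraints reduces the correction problem to the TLS. With integer coefficients this knowledge does not suffice, and the exact problem is NP-complete at every fixed size $m>n$. Inequalities still admit a small additive error by rounding. Equations do not, and for two equations in one unknown the best polynomial-time approximation exponent is $1/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All these lower bounds need large coefficients, since for fixed size an exhaustive search takes time polynomial in $N$.

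We have not determined the approximation exponent for larger systems of equations. It also remains open whether Theorem 5.5 holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$. Randomness enters its proof only in the choice of the primes.
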